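# Well-Posedness of Affine Inverse Variational Inequalities without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Fang proved that a monotone hemicontinuous inverse variational inequality in $R^P$ is well-posed as soon as it has a unique solution. We determine all affine maps $x\mapsto Mx+q$ for which this implication holds. It holds on every closed convex set if and only if $M$ is monotone or $-M$ is paramonotone. It holds on every compact convex set if and only if $\ker M=\ker M^T$. On closed convex semialgebraic sets the answer is arithmetic: up to congruence and zero blocks, the first list gains one $2\times2$ matrix and a family of $2\times2$ matrices indexed by the irrational numbers $\theta>1$. Among compact convex sets and closed convex cones, only polyhedra admit the implication for all affine maps. We also settle the first question for classical affine variational inequalities.

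*Keywords:* Inverse variational inequality, well-posedness, paramonotone matrix, semialgebraic set, polyhedron

*Mathematics Subject Classification:* 49J40, 49K40, 90C33

## 1. Introduction and Preliminaries

In all that follows, $\Omega$ is a nonempty closed convex subset of $R^P$, and $M$ is a real $P\times P$ matrix with symmetric part $S$ and skew-symmetric part $A$. For $f:R^P\to R^P$, the inverse variational inequality $IVI(\Omega,f)$ asks for a point $x^*$ with

$$f(x^*)\in\Omega,\qquad \langle y-f(x^*),x^*\rangle\ge0\quad\forall y\in\Omega .$$

If $f(x)=Mx+q$, this is $IVI(\Omega-q,M)$. We therefore drop $q$ whenever $\Omega$ ranges over a translation-invariant class.

The study of well-posed variational inequalities goes back to Lucchetti and Patrone [9] and was continued by Lignola and Morgan [8]. Hu and Fang [4] carried it over to the inverse problem. Their Theorem 3.1 states that, for monotone hemicontinuous $f$, unique solvability implies well-posedness on every $\Omega$. They treated Levitin–Polyak well-posedness by perturbations in [5]. Monotonicity is also the standing assumption in recent algorithmic work [13].

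Monotonicity can be relaxed on special sets. On the orthant, $P_0$-functions retain stability properties of monotone ones [2]. On polyhedra, affine problems have a local error bound whatever the matrix [10, 11]. To our knowledge, the matrices that can replace monotone ones on general convex sets have not been determined.

We determine them here, and so find how far [4, Theorem 3.1] can be improved within affine maps. Put

$$N_\theta=\begin{pmatrix}0&-\theta\\1&0\end{pmatrix},\qquad N_*=\begin{pmatrix}-1&-1\\1&0\end{pmatrix},$$

and consider three conditions.

- **(I)** $\langle Mx,x\rangle\ge0$ for all $x$.
- **(II)** $\langle Mx,x\rangle<0$ whenever $Mx\neq0$.
- **(III)** $M$ is congruent to $N\oplus0$, where $N=N_*$ or $N=N_\theta$ with $\theta>1$ irrational. The zero block may be absent.

Condition (I) is monotonicity, and (II) says that $-M$ is paramonotone (see [6]). Our main results are the last three rows of the following table. The first row is a consequence of Robinson's theorem [11].

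| Class of sets | Unique solvability implies well-posedness on the whole class iff |
|---|---|
| polyhedra | always |
| compact convex sets | $\ker M=\ker M^T$ |
| closed convex semialgebraic sets | (I), (II) or (III) |
| closed convex sets | (I) or (II) |

In particular, the matrices in (III) have counterexamples, but no semialgebraic ones. For $N_{p/q}$, with $p/q>1$ in lowest terms, semialgebraic counterexamples exist and have degree at least $p$. We also show that the first row extends to no other compact convex set or closed convex cone. We do not classify nonlinear maps.

Henceforth $\alpha\ge0$ is arbitrary.

**Definition 1.1 ([4]).** A sequence $\{x_n\}$ is *$\alpha$-approximating* for $IVI(\Omega,f)$ if there are $\epsilon_n\to0$, $\epsilon_n>0$, such that

$$f(x_n)\in\Omega,\qquad\langle f(x_n)-y,x_n\rangle\le\frac\alpha2\|f(x_n)-y\|^2+\epsilon_n\quad\forall y\in\Omega .$$

The problem is *$\alpha$-well-posed* if it has a unique solution and all such sequences converge to it. The prefix is omitted when $\alpha=0$.

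**Definition 1.2.** The matrix $M$ is *$\alpha$-admissible* for a class of sets if $IVI(\Omega,M)$ is $\alpha$-well-posed for each $\Omega$ in the class on which it is uniquely solvable. A set $\Omega$ is a *witness* for $M$ if $IVI(\Omega,M)$ has a unique solution and an unbounded approximating sequence.

A witness rules out $\alpha$-well-posedness for every $\alpha$. The next lemma lets us treat all $\alpha$ at once in the positive results too.

**Lemma 1.3.** *For $\alpha>0$, a sequence is $\alpha$-approximating if and only if there are $\delta_n\to0$, $\delta_n>0$, with*

$$f(x_n)\in\Omega,\qquad\langle f(x_n)-y,x_n\rangle\le\delta_n\big(1+\|f(x_n)-y\|\big)\quad\forall y\in\Omega.\tag{1}$$

*Hence $1$-well-posedness implies $\alpha$-well-posedness for every $\alpha\ge 0$. If $f$ is continuous and the solution is unique, every bounded sequence satisfying (1) converges to it.*

*Proof.* Write $r=\|f(x_n)-y\|$. Testing Definition 1.1 at $f(x_n)+t(y-f(x_n))$, with $0<t\le1$, gives

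$$\langle f(x_n)-y,x_n\rangle\le\alpha tr^2/2+\epsilon_n/t .$$

When $\epsilon_n\le1$, the choice $t=\sqrt{\epsilon_n}/(1+r)$ yields (1) with $\delta_n=(1+\alpha/2)\sqrt{\epsilon_n}$. For the finitely many other indices take $\delta_n=1+\|x_n\|$. The converse follows from $\delta r\le\alpha r^2/2+\delta^2/(2\alpha)$. Finally, by continuity, every cluster point of a sequence satisfying (1) is a solution. □

We call $U^TMU$ a *compression* of $M$ when $U$ is a $P\times k$ matrix of rank $k$.

**Lemma 1.4.** *If $\Omega_0$ is a witness for a compression $U^TMU$, then $\Omega=\{y:U^Ty\in\Omega_0\}$ is a witness for $M$. Moreover, $1$-admissibility for each class in the table is invariant under congruence.*

*Proof.* If $\langle Mx-y,x\rangle$ is bounded above for $y\in\Omega$, then $x\perp\ker U^T$, so $x=U\xi$. In that case

$$\langle Mx-y,x\rangle=\langle U^TMU\xi-U^Ty,\xi\rangle ,$$

and $U^T$ maps $\Omega$ onto $\Omega_0$. Thus solutions and approximating sequences correspond. If $k=P$, so do the sequences satisfying (1). □

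**Lemma 1.5.** *Let $B$ be a $2\times2$ matrix.*

*(a) If its symmetric part is indefinite, $B$ is congruent to $N_\theta$ with $\theta\le-1$, $\theta=0$ or $\theta>1$.*

*(b) If its symmetric part is negative semidefinite of rank one, $B$ is congruent to $\operatorname{diag}(-1,0)$ when $B=B^T$, and to $N_*$ otherwise.*

*(c) The matrices $N_*$ and $N_\theta$, $\theta\ne0$, are congruent to their inverses.*

*Proof.* (a) In a basis of isotropic vectors, $B$ has zero diagonal and off-diagonal entries whose sum is nonzero. Interchange the vectors if necessary and rescale one of them.

(b) Bring the symmetric part to $\operatorname{diag}(-1,0)$ and rescale the second basis vector.

(c) Interchanging the coordinates turns $N_*$ into $N_*^{-1}$. Also $N_\theta^{-1}=U^TN_\theta U$ for $U=\operatorname{diag}(-1/\theta,1)$. □

For the classical problem $VI(K,F)$, a sequence $\{y_n\}\subset K$ is approximating if $\langle F(y_n),y_n-y\rangle\le\epsilon_n\to0$ for all $y\in K$. Well-posedness is then defined as above [8]. For invertible $N$, the substitution $x=Ny$ identifies the solutions and approximating sequences of $VI(K,N)$ with those of $IVI(K,N^{-1})$.

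## 2. Conditions for Well-Posedness

This section proves the sufficiency statements in the table. We begin with a recession argument of a standard kind (cf. [3]).

**Lemma 2.1.** *Let $\{x_n\}$ satisfy (1) with $f=M$, and suppose that $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to d$. Then $Md$ belongs to the recession cone of $\Omega$, and $\langle Md,d\rangle=0$.*

*Proof.* The first claim holds because $Mx_n\in\Omega$. Divide (1) by $\|x_n\|^2$. A fixed $y$ gives $\langle Md,d\rangle\le0$, and $y=Mx_n+\|x_n\|Md$ gives the reverse inequality. □

Put $Z=\ker M\cap\ker M^T$ and $V=Z^\perp$. Then $M=M_0\oplus0$ with $M_0:V\to V$.

**Lemma 2.2.** *If $IVI(\Omega,M)$ has a unique solution, so does the problem $IVI(\Omega\cap V,M_0)$ in $V$. If, in addition, the second problem is $1$-well-posed, so is the first.*

*Proof.* Assume $Z\neq\{0\}$, and let $x^*$ be the solution. The orthogonal projection $P_Z\Omega$ contains $0$, since $Mx^*\in\Omega\cap V$. If $0$ were a boundary point of $P_Z\Omega$ in $Z$, some nonzero $z\in Z$ would satisfy $\langle y,z\rangle\ge0$ on $\Omega$. Then $x^*+z$ would be another solution. So $0$ is an interior point.

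It follows that $V$ meets the relative interior of $\Omega$. The normal cone of $\Omega\cap V$ is therefore that of $\Omega$ plus $Z$ [12, Theorem 6.6 and Corollary 23.8.1]. Thus $v\in V$ solves the second problem exactly when $v+z$ solves the first for some $z\in Z$. This proves the first assertion.

Let $x_n=v_n+z_n$, with $v_n\in V$ and $z_n\in Z$, satisfy (1). Then $\{v_n\}$ satisfies (1) for the second problem, and so is bounded. Choose $y^1,\dots,y^k\in\Omega$ such that the convex hull of their projections is a neighbourhood of $0$ in $Z$. By (1), each $-\langle y^i,z_n\rangle$ is bounded above. Hence $\{z_n\}$ is bounded, and Lemma 1.3 applies. □

In the next theorem, the case (I) with $\alpha=0$ is contained in [4], and part (c) is an application of [11].

**Theorem 2.3.** *A uniquely solvable $IVI(\Omega,M)$ is $\alpha$-well-posed in each of the following cases:*

*(a) $M$ satisfies (I) or (II);*

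*(b) $\ker M=\ker M^T$ and $\Omega$ is compact;*

*(c) $\Omega$ is a polyhedron.*

*Proof.* Let $x^*$ be the solution and $y^*=Mx^*$.

(a) Assume (I), and suppose that a sequence as in Lemma 2.1 exists. Monotonicity and (1) give

$$0\le\langle Mx_n-y^*,x^*\rangle\le\langle Mx_n-y^*,x_n\rangle\le o(\|x_n\|),$$

so $\langle Md,x^*\rangle=0$. For $y\in\Omega$ we also have

$$\langle y-y^*,x_n\rangle=\langle y-Mx_n,x_n\rangle+\langle Mx_n-y^*,x_n\rangle\ge-o(\|x_n\|),$$

so $\langle y-y^*,d\rangle\ge0$. Therefore $M(x^*+d)\in\Omega$ and $\langle y-y^*-Md,x^*+d\rangle\ge0$. This makes $x^*+d$ a second solution, a contradiction.

Assume (II). Then $S$ is negative semidefinite, so $Mx=0$ implies $Sx=0$ and hence $M^Tx=0$. Thus $Z=\ker M$, and $M_0$ is negative definite. By Lemma 2.1, all sequences satisfying (1) for $M_0$ are bounded. Now use Lemmas 1.3 and 2.2.

(b) Here $M_0$ is invertible and $\Omega\cap V$ is bounded. The same two lemmas apply.

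(c) The residual $r(x)=Mx-P_\Omega(Mx-x)$ is piecewise affine and vanishes only at $x^*$. Robinson [11] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Applied to $r^{-1}$, this gives $\|x-x^*\|\le C\|r(x)\|$ whenever $\|r(x)\|$ is small. The projection inequality and (1) give

$$\|r(x_n)\|^2\le\langle r(x_n),x_n\rangle\le\delta_n(1+\|r(x_n)\|).$$

Hence $r(x_n)\to0$ and $x_n\to x^*$. □

Condition (III) comes from the next lemma. We use the fact that a semialgebraic function on a half-line is either eventually zero or asymptotic to $at^\gamma$ as $t\to\infty$, with $a\ne0$ and $\gamma$ rational (see [1]).

**Lemma 2.4.** *Let $N=N_*$, or $N=N_\theta$ with $\theta>1$. Let $K\subset R^2$ be closed, convex and semialgebraic, and suppose that $IVI(K,N^{-1})$ is uniquely solvable but not $1$-well-posed. Then $N=N_\theta$ with $\theta$ rational. Moreover, the boundary of $K$ or of $-K$ contains an arc $\{(w(t),t):t\ge t_0\}$ with $w(t)\sim at^{1/\theta}$, $a>0$.*

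*Proof.* Write $F(y)=Ny$, and let $y^*$ be the unique solution of $VI(K,F)$. By Lemma 1.3 there are $z_n\in K$ with $\|z_n\|\to\infty$ and

$$\langle F(z_n),z_n-y\rangle\le\delta_n(1+\|z_n-y\|)\quad\forall y\in K.\tag{2}$$

We may assume $z_n/\|z_n\|\to d$. By Lemma 2.1, $d$ is a recession direction of $K$ and $\langle Nd,d\rangle=0$. So $d=\pm e_2$, or $N=N_\theta$ and $d=\pm e_1$.

A rotation by $\pi$ preserves $N$, and a rotation by $\pi/2$ turns $N_\theta$ into $\theta N_{1/\theta}$. After a rotation and a positive rescaling of $F$, we therefore have

$$d=e_2,\qquad F(y)=(-cy_1-\sigma y_2,\;y_1),$$

where $(c,\sigma)$ is $(1,1)$, $(0,\theta)$ or $(0,1/\theta)$.

Write $z_n=(a_n,t_n)$, so that $t_n\to\infty$ and $a_n=o(t_n)$. For $t\ge y_2^*$ define

$$w(t)=\sup\{s:(s,t)\in K\}.$$

This function is nondecreasing because $e_2$ is a recession direction. If $(s,t_n)\in K$ and $s\ge a_n$, then (2) gives

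$$(\sigma t_n+ca_n)(s-a_n)\le\delta_n(1+s-a_n).$$

Hence $w(t_n)-a_n\to0$. In particular $w$ is finite, and it is semialgebraic.

Suppose that $w\le0$ throughout, so that $y_1\le0$ on $K$. Since $y^*+e_2\in K$, we have $y_1^*=F_2(y^*)\ge0$, and so $y_1^*=0$. Then $(0,t)$ lies in $K$ and is a solution for every large $t$. This contradicts uniqueness.

Consequently $w(t)\sim at^\gamma$ with $a>0$, $\gamma$ rational and $0\le\gamma<1$. Fix $\lambda>0$ and take $y=(w(\lambda t_n),\lambda t_n)$ in (2). We obtain

$$a\,t_n^{1+\gamma}\big[\lambda-1-\sigma(\lambda^\gamma-1)+o(1)\big]\ge-o(t_n).$$

So $\lambda-1-\sigma(\lambda^\gamma-1)\ge0$ for all $\lambda>0$, with equality at $\lambda=1$. Differentiating there gives $\sigma\gamma=1$. Thus $\sigma$ is rational and larger than $1$. This forces $N=N_\theta$ and $\sigma=\theta$, and the rotation was $\pm I$. □

**Theorem 2.5.** *A matrix satisfying (III) is $\alpha$-admissible for the closed convex semialgebraic sets.*

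*Proof.* By Lemmas 1.4 and 1.5(c), we may take $M=N^{-1}\oplus0$. Apply Lemmas 2.2 and 2.4. □

## 3. Ill-Posed Problems with a Unique Solution

We now construct witnesses. The main construction starts from an unbounded convex curve to which $F$ is everywhere normal, so that all its points solve the problem on its epigraph. Lowering the curve slightly destroys every solution but one and leaves approximate solutions at infinity.

**Lemma 3.1.** *Let $F$ be $N_\theta$ with $\theta>1$ or $\theta\le-1$, or $N_*$, or one of the maps $y\mapsto(-y_1,1)$ and $y\mapsto(1,y_1)$. There is a closed convex set $K\subset R^2$ such that $VI(K,F)$ has a unique solution and an unbounded approximating sequence. The set $K$ can be taken semialgebraic for $(-y_1,1)$, and for $N_\theta$ if $\theta\le-1$ or $\theta$ is rational.*

*Proof.* We take

$$K=\{y:\ y_1\ge1,\ y_2\ge g(y_1)\},$$

where $g$ is smooth and convex and satisfies

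$$F_1(t,g(t))+F_2(t,g(t))\,g'(t)>0\quad\forall t\ge1.\tag{3}$$

Such a set gives a unique solution. Indeed, $F_2>0$ on $K$, so every solution lies on the graph of $g$. Condition (3) excludes the points with $t>1$. Together with the convexity of $g$, it shows that $(1,g(1))$ is a solution.

First let $F=N_\theta$ with $\theta<-1$. Take $g(t)=t^{-p}$ with $p$ rational and $1<p<|\theta|$. The left side of (3) is $(|\theta|-p)t^{-p}>0$. At $z_t=(t,t^{-p})$, the vector $F(z_t)$ has positive coordinates, as do all points of $K$. Hence

$$\langle F(z_t),z_t-y\rangle\le(1+|\theta|)t^{1-p}\to0\quad\forall y\in K.$$

In the remaining cases choose $g_0$ from the following table, in which $\sigma=-\partial F_1/\partial y_2$.

| $F(y)$ | $g_0(t)$ | $\sigma$ |
|---|---|---|
| $(-\theta y_2,y_1)$, with $\theta>1$ or $\theta=-1$ | $t^\theta$ | $\theta$ |
| $(-y_1-y_2,y_1)$ | $t\log t$ | $1$ |
| $(-y_1,1)$ | $t^2/2$ | $0$ |
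| $(1,y_1)$ | $-\log t$ | $0$ |

In every row there is $c>0$ with $g_0''(t)\ge ct^{-3}$ for $t\ge1$. At $z_t=(t,g_0(t))$ we have

$$F(z_t)=F_2(z_t)\,(-g_0'(t),1),\qquad 0<F_2(z_t)\le t .$$

Put $g(t)=g_0(t)-\eta t^{-2}$ with $0<6\eta<c$. Then $g$ is convex and $z_t\in K$. The left side of (3) equals $\eta\sigma t^{-2}+2\eta F_2(z_t)t^{-3}$, which is positive in every row.

For large $t$, consider the convex function

$$\varphi(s)=g(s)-g_0(t)-g_0'(t)(s-t),\qquad s\ge1 .$$

The convexity of $g_0$ gives $\varphi(s)\ge-4\eta t^{-2}$ for $s\ge t/2$. Taylor's formula gives

$$\varphi(t/2)\ge\frac c{8t}-\frac{4\eta}{t^2}>0>\varphi(t),$$

so $\varphi>0$ on $[1,t/2]$. Therefore

$$\langle F(z_t),y-z_t\rangle\ge F_2(z_t)\,\varphi(y_1)\ge-4\eta/t\quad\forall y\in K .$$

Letting $t\to\infty$ produces the required sequence. The claims about semialgebraicity are read off from $g$. □

The singular matrix $N_0$ has a compact witness.

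**Example 3.2.** Let $\Omega_0=\{y:1+y_1^2\le y_2\le2+y_1\}$. Since $N_0x=(0,x_1)$, feasibility means $1\le x_1\le2$. A solution $x$ must be an inward normal to $\Omega_0$ at $(0,x_1)$.

For $1<x_1<2$ the only normal is $0$. For $x_1=1$ the inward normals are multiples of $(0,1)$. For $x_1=2$ they are the nonnegative multiples of $(1,-1)$. So $(2,-2)$ is the only solution. On the other hand, $x_n=(1,n)$ is approximating, because

$$\langle y-N_0x_n,x_n\rangle\ge y_1+ny_1^2\ge-\frac1{4n}\quad\forall y\in\Omega_0 .$$

**Lemma 3.3.** *The matrix $N_*$ and all the matrices $N_\theta$ in Lemma 1.5(a) have witnesses. For $N_\theta$ the witness can be taken semialgebraic unless $\theta>1$ is irrational. For every real $c$, the matrix*

$$B_c=\begin{pmatrix}-1&0&0\\0&-c&1\\0&-1&0\end{pmatrix}$$

*has a semialgebraic witness.*

*Proof.* Example 3.2 deals with $N_0$. Lemma 3.1 gives witnesses for the inverses of the other $2\times2$ matrices, and Lemmas 1.5(c) and 1.4 transfer them.

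For $B_c$, let $K$ be the set that Lemma 3.1 provides for $F(y)=(-y_1,1)$, and put $\Omega=K\times\{-1\}$. The equation $B_cx=(y_1,y_2,-1)$ means $x=(-y_1,1,y_2+c)$. Its first two coordinates are $F(y)$. Hence the solutions and approximating sequences of $IVI(\Omega,B_c)$ correspond to those of $VI(K,F)$. □

## 4. Characterizations

We can now show that the conditions of Section 2 are necessary.

**Theorem 4.1.** *The matrix $M$ is $\alpha$-admissible for all closed convex sets if and only if it satisfies (I) or (II).*

*Proof.* Sufficiency is Theorem 2.3(a). Suppose that (I) and (II) both fail. If $S$ is indefinite, some $2\times2$ compression has indefinite symmetric part.

Otherwise $S$ is negative semidefinite and nonzero. Since (II) fails, there is $u$ with $Su=0$ and $Au\ne0$. Choose $v$ outside the two proper subspaces $\ker S$ and $(Au)^\perp$. By Lemma 1.5(b), the compression defined by $u,v$ is congruent to $N_*$.

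In both cases Lemmas 1.5, 3.3 and 1.4 give a witness for $M$. □

**Theorem 4.2.** *The matrix $M$ is $\alpha$-admissible for the closed convex semialgebraic sets if and only if it satisfies (I), (II) or (III).*

*Proof.* Sufficiency follows from Theorems 2.3(a) and 2.5. Suppose that (I) and (II) fail and that $M$ has no semialgebraic witness. By Lemma 1.4, no compression of $M$ has one. We prove (III).

*Case 1: $S$ is indefinite.* Put

$$\Delta(u,v)=\langle Su,v\rangle^2-\langle Su,u\rangle\langle Sv,v\rangle .$$

The pairs with $\Delta>0$ form a nonempty open set. By Lemmas 1.5(a) and 3.3, the compression defined by any such pair is congruent to $N_\theta$ with $\theta>1$ irrational. The quotient $\langle Au,v\rangle^2/\Delta(u,v)$ does not depend on the basis of the plane, so

$$\frac{\langle Au,v\rangle^2}{\Delta(u,v)}=\Big(\frac{\theta+1}{\theta-1}\Big)^2.\tag{4}$$

Thus $\theta$ is a continuous function of $(u,v)$ that takes only irrational values. It is therefore constant on a ball. Hence, for some $k>1$, the polynomial identity

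$$\langle Au,v\rangle^2=k\,\Delta(u,v)$$

holds for all $u,v$. Fixing $u$ with $\langle Su,u\rangle\neq0$ expresses $\langle Sv,v\rangle$ through two linear forms in $v$, so $S$ has rank two. The identity also shows that $Sv=0$ implies $Av=0$. Thus $Z=\ker S$ and $\dim V=2$. The block $M_0$ is one of the compressions above, and (III) holds.

*Case 2: $S$ is negative semidefinite.* Put $W=\ker S$. We know that $S\ne0$ and that $A$ does not vanish on $W$.

Suppose that there are $u\in W$ and $z\notin W$ with $Au\ne0$ and $\langle Au,z\rangle=0$. Scale $z$ so that $\langle Sz,z\rangle=-1$, and choose $v$ with $\langle Au,v\rangle=1$. Adding a multiple of $u$ to $z$, we arrange $\langle Az,v\rangle=0$. Adding a multiple of $z$ to $v$, we then arrange $\langle Sv,z\rangle=0$. Neither step affects the earlier relations. For $U=(z,v,u)$ we get $U^TMU=B_c$ with $c=-\langle Sv,v\rangle$. As $B_c$ is invertible, $U$ has rank three. This contradicts Lemma 3.3.

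Therefore $(Au)^\perp\subset W$ whenever $u\in W$ and $Au\ne0$. It follows that $W$ is a hyperplane and that $AW$ is the line $W^\perp$. So $Z=W\cap\ker A$ has codimension two. By Lemma 1.5(b), $M_0$ is congruent to $N_*$, and (III) holds. □

For rational parameters, the witnesses obey a lower bound on their degree.

**Corollary 4.3.** *Let $\theta=p/q>1$ be in lowest terms. Then $N_\theta$ has a semialgebraic witness. Every nonzero polynomial that vanishes on the boundary of such a witness has degree at least $p$.*

*Proof.* Existence is part of Lemma 3.3. By Lemmas 1.5(c) and 2.4, after a linear change of variables the polynomial vanishes at $(w(t),t)$ for large $t$, where $w(t)\sim at^{q/p}$. Along this arc, $y_1^iy_2^j$ grows like $t^{iq/p+j}$. The largest exponent that occurs must be attained by two different monomials of the polynomial. Their degrees in $y_1$ then differ by a nonzero multiple of $p$. □

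**Example 4.4.** Let $M=\begin{pmatrix}1&s\\0&1\end{pmatrix}$ with $s\ge0$. This is a $P$-matrix whose eigenvalues both equal $1$. By Theorem 4.1, it is admissible for all closed convex sets exactly when $s\le2$. For $s>2$, formula (4) gives

$$\theta=\tfrac14\big(s+\sqrt{s^2-4}\,\big)^2 .$$

If $s=5/2$, then $\theta=4$, and there is a semialgebraic witness. If $s=3$, then $\theta=(7+3\sqrt5)/2$, and unique solvability implies well-posedness on every closed convex semialgebraic set.

**Theorem 4.5.** *The matrix $M$ is $\alpha$-admissible for the compact convex sets if and only if $\ker M=\ker M^T$.*

*Proof.* Sufficiency is Theorem 2.3(b). Suppose that the kernels differ. They have the same dimension $\kappa$, so there is $d$ with $Md=0$ and $M^Td\ne0$. Choose $u$ such that $e=Mu$ satisfies $\langle e,d\rangle=1$. Adding a multiple of $d$ to $u$, we arrange $\langle e,u\rangle=0$.

Let the columns of $U$ be $u$, $d$ and a basis of $\ker M\cap e^\perp$. They form a basis of $X=\{x:Mx\in Re\}$, and

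$$U^Te=e_2,\qquad MU\xi=\xi_1e,\qquad U^TMU=N_0\oplus0 .$$

Since $e\notin X^\perp$, the images of $\operatorname{ran}M$ and $X^\perp$ in $R^P/Re$ both have dimension $P-\kappa-1$. They therefore have a common complement. Its preimage $L\subset R^P$ has dimension $\kappa+1$ and satisfies

$$L\cap\operatorname{ran}M=Re,\qquad L\cap X^\perp=\{0\}.$$

In particular, $U^T$ is an isomorphism of $L$ onto $R^{\kappa+1}$. With $\Omega_0$ from Example 3.2, define the compact convex set

$$\Omega=\{y\in L:\ U^Ty\in\Omega_0\times[-1,1]^{\kappa-1}\}.$$

If $Mx\in\Omega$, then $Mx\in Re$, so $x=U\xi$. This substitution matches the solutions and approximating sequences of $IVI(\Omega,M)$ with those of

$$IVI(\Omega_0\times[-1,1]^{\kappa-1},\,N_0\oplus0).$$

The latter problem has the unique solution $(2,-2,0,\dots,0)$ and the approximating sequence $(1,n,0,\dots,0)$. So $\Omega$ is a witness. □

Next we fix the set and let the map vary. Klee [7] proved the following: if the cone $R_+(\Omega-a)$ is closed for every $a\in\Omega$, then every nonempty intersection of $\Omega$ with a polytope is a polytope.

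**Theorem 4.6.** *Let $\Omega$ be a compact convex set or a closed convex cone. Unique solvability of $IVI(\Omega,f)$ implies $\alpha$-well-posedness for all affine $f$ if and only if $\Omega$ is a polyhedron.*

*Proof.* Sufficiency is Theorem 2.3(c). If $\Omega$ is not a polyhedron, Klee's theorem gives $a\in\Omega$ such that $D=R_+(\Omega-a)$ is not closed. Translate $a$ to $0$. We may assume that $\Omega$ has interior points. Otherwise we work in its linear span and extend $f$ by the identity on the orthogonal complement.

Choose $m\in\overline D\setminus D$. Then $m$ is not a recession direction of $\Omega$. The set $\Omega$ is the intersection of its tangent half-spaces [12, Theorem 18.8]. So there is a boundary point $b$ with a unique supporting hyperplane, whose outer normal $\nu$ satisfies $\langle m,\nu\rangle>0$.

Every outer normal $\xi$ at $0$ satisfies $\langle m,\xi\rangle\le0$. Hence no supporting hyperplane contains both $0$ and $b$. It follows that the open segment between them lies in the interior of $\Omega$, and that $\Omega\cap Rb=[0,b]$. Define

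$$f(x)=-(1+\langle m,x\rangle)\,b .$$

A point $x$ is a solution exactly when, for some $\tau\in[0,1]$, the vector $-x$ is an outer normal at $\tau b$ and $\langle m,-x\rangle=1+\tau$. This is impossible for $\tau<1$. For $\tau=1$ it gives the single solution $x^*=-2\nu/\langle m,\nu\rangle$.

Since $m/n\notin\Omega$ and $0\in\Omega$, strict separation gives $\xi_n$ with $\langle m,\xi_n\rangle=1$ and $\langle y,\xi_n\rangle\le1/n$ on $\Omega$. Then $x_n=-\xi_n$ is an approximating sequence with $f(x_n)=0$. It does not converge to $x^*$, because $f(x^*)=b\neq0$. □

**Remark 4.7.** By Theorem 4.1, any hypothesis that is to replace monotonicity in [4, Theorem 3.1] must exclude every matrix with indefinite symmetric part. For nonlinear maps, paramonotonicity of $-f$ is not enough. Take $f(x)=e^{-x}$ and $\Omega=[0,1]$: the only solution is $0$, while $x_n=n$ is approximating.

## 5. Links with Well-Posedness of Classical Variational Inequalities

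The same constructions settle the classical affine problem, where the admissible class is smaller.

**Theorem 5.1.** *The following statements are equivalent.*

*(a) For every $q\in R^P$ and every nonempty closed convex $K\subset R^P$, unique solvability of $VI(K,F)$ with $F(u)=Mu+q$ implies well-posedness.*

*(b) The matrix $M$ is monotone or negative definite.*

*Proof.* Assume (b), and let $u^*$ be the unique solution. As in Lemma 1.3, it suffices to exclude an approximating sequence with $\|u_n\|\to\infty$ and $u_n/\|u_n\|\to d$. Such a $d$ is a recession direction of $K$. Testing at $u_n+\|u_n\|d$ gives $\langle Md,d\rangle\ge0$, which is impossible if $M$ is negative definite.

The monotone case is known (cf. [8]), and we recall the argument. For $u\in K$, monotonicity gives $\langle F(u),u_n-u\rangle\le\epsilon_n$, so $\langle F(u),d\rangle\le0$. Hence $\langle F(u),u^*+d-u\rangle\le0$ for all $u\in K$. By Minty's lemma, $u^*+d$ is a second solution.

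Now suppose that (b) fails. Then $S$ is indefinite, or it is negative semidefinite, singular and nonzero. By Lemma 1.5, some compression $U^TMU$ equals $N_*$, $\operatorname{diag}(-1,0)$, or $N_\theta$ with $\theta\le-1$, $\theta=0$ or $\theta>1$. Each of these is the linear part of a map $F_0$ in Lemma 3.1. Let $K_0$ be the corresponding set. Put $K=UK_0$ and choose $q$ with $U^Tq=F_0(0)$. Then

$$\langle F(U\xi),U\xi'-U\xi\rangle=\langle F_0(\xi),\xi'-\xi\rangle .$$

So $VI(K,F)$ has a unique solution and an unbounded approximating sequence, and (a) fails. □

Thus the inverse and classical problems differ precisely at the nonzero singular matrices satisfying (II), such as $\operatorname{diag}(-1,0)$.
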